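\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Hy}{\mathcal H}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}

\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{Isotone projection sets of extended Lorentz cones:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of N\'emeth and Zhang which describes the closed convex sets whose metric projection preserves the order of an extended Lorentz cone. Necessity comes from projecting two comparable points, one in the set and one on an outer normal. Sufficiency comes from coordinatewise maxima and minima. Neither the dual cone nor the theory of lattice-like operations is needed, and the ordinary Lorentz cone is covered by the same argument. We also make explicit two hypotheses without which the necessity statements are false, and we recover the application to mixed complementarity problems.
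\end{abstract}

\section{Introduction}

Given a closed convex cone $K\subset\R^m$ and a continuous mapping $F:\R^m\to\R^m$, the associated complementarity problem can be solved by finding a fixed point of $P_K\circ(I-F)$, where $P_K$ is the metric projection onto $K$ and $I$ is the identity \cite{FP}. If both factors preserve a partial order, one can look for the fixed point by a monotone iteration. This led S. Z. N\'emeth and G. Zhang \cite{NZ} to introduce the extended Lorentz cones and to describe the closed convex sets whose projections preserve the corresponding order \cite[Theorem 2]{NZ}. They applied the result to mixed complementarity problems, and later to variational inequalities \cite{NZ2}.

The proof in \cite{NZ}, which is the only one we know, quotes two results of A. B. N\'emeth and S. Z. N\'emeth. The first is the case of the ordinary Lorentz cone \cite{NN1,NN2}. The second says that a closed convex set with interior points has an order preserving projection exactly when its tangent hyperplanes do \cite[Corollary 1]{NN2}. To obtain it, one builds lattice-like operations from the projections onto a cone and its dual, develops their calculus from Moreau's decomposition, shows that invariance under them is equivalent to isotonicity, and transfers the invariance to tangent hyperplanes along differentiable boundary curves. In \cite{NZ} the dual of the extended Lorentz cone is then computed, and the hyperplanes are classified through a bilinear inequality between the cone and its dual.

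Here all these tools are avoided. For necessity, the passage to tangent hyperplanes is done by applying isotonicity to two points whose projections are known in advance (Lemma \ref{lkey}). The defining inequality of the cone then determines the normals. For sufficiency, we estimate the projection onto the whole set directly, so no passage from hyperplanes to their halfspaces and intersections is required.

Some ingredients are inherited. The idea of looking at tangent hyperplanes and the conclusion of Lemma \ref{lkey} are from \cite{NN1,NN2}; for facets of polyhedra and self-dual cones, a direct argument appears in the proof of \cite[Theorem 3]{NN1}. The vectors to which we apply the lemma also occur in \cite{NZ}. The sufficiency proof adapts the usual argument for G. Isac's theorem that the projection onto a closed convex sublattice is isotone \cite{Isac} (see also H. Nishimura and E. A. Ok \cite{NO}).

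One point about the statement needs care. The ``only if'' parts of \cite[Theorem 2]{NZ} are printed without requiring that the set have interior points and that the halfspaces representing it be tangent. These hypotheses belong to the results quoted in its proof, and the assertions are false without them. We therefore state them. The ``if'' parts are proved without either hypothesis.

Section 2 contains the notation and some standard convexity. The theorem is proved in Section 3 and applied to mixed complementarity problems in Section 4. Section 5 gives the counterexamples just mentioned. The Appendix, on which nothing else depends, goes beyond \cite{NZ} by replacing interior points with a weaker condition on the dimension.

\section{Preliminaries}

Inequalities between vectors are meant coordinatewise, and $\vee$, $\wedge$ denote the coordinatewise maximum and minimum. We write $e^1,\dots,e^p$ for the standard basis of $\R^p$ and put $e=e^1+\dots+e^p$.

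Let $K\subset\R^m$ be a nonempty closed convex set. The point $P_Kz$ of $K$ nearest to $z$ is characterized among the points of $K$ by
\begin{equation}\label{evi}
	\lng z-P_Kz,w-P_Kz\rng\le0\quad\text{for all }w\in K.
\end{equation}
The mapping $P_K$ is nonexpansive \cite{Z}, and clearly $P_{D\times C}(x,u)=(P_Dx,P_Cu)$.

For a closed convex cone $L\subset\R^m$, the notation $z\le_Lw$ means $w-z\in L$. A mapping is \emph{$L$-isotone} if it preserves $\le_L$, and $K$ is an \emph{$L$-isotone projection set} if $P_K$ is $L$-isotone. The cones $L$ and $-L$ have the same isotone mappings.

For a unit vector $\gamma$, let
\[\Hy_-(\gamma,z)=\{w\in\R^m:\lng\gamma,w-z\rng\le0\}.\]
When $K$ has interior points, this halfspace is called \emph{tangent} to $K$ at $z\in K$ if $\gamma$ is the only unit vector with $K\subset\Hy_-(\gamma,z)$. The intersection of an empty family of halfspaces is $\R^m$. The next lemma is textbook material (for item 1 see \cite[Theorem 18.8]{R}), and we prove it only for completeness.

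\begin{lemma}\label{lconv}
	Let $K\subset\R^m$ be a closed convex set with nonempty interior.
	\begin{enumerate}
		\item $K$ is the intersection of its tangent halfspaces.
		\item If $\Hy_-(\gamma,z)$ is tangent to $K$ at $z$ and $\lng\gamma,d\rng<0$, then $z+td\in K$ for some $t>0$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	1. Take $w\notin K$ and a closed ball $B$ in the interior of $K$. Let $t\in[0,1]$ be the largest number for which $B_t=(1-t)B+tw\subset K$. Then $t<1$, and by maximality $B_t$ contains a boundary point $z=(1-t)b+tw$ of $K$, with $b\in B$. A halfspace $\Hy_-(\gamma,z)$ supporting $K$ also supports the ball $B_t$, so it is unique. Since $\lng\gamma,b-z\rng<0$, we have $\lng\gamma,w-z\rng>0$.

	2. Otherwise the open ray can be separated from $K$: some unit vector $\gamma'$ satisfies $\lng\gamma',w\rng\le\lng\gamma',z+td\rng$ for all $w\in K$ and $t>0$. Letting $t\to0$ gives $\gamma'=\gamma$, and then $w=z$ gives $\lng\gamma,d\rng\ge0$, a contradiction.
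\end{proof}

\section{Isotone projection sets of extended Lorentz cones}

\begin{lemma}\label{lkey}
	Let $L\subset\R^m$ be a closed convex cone and $K$ an $L$-isotone projection set with nonempty interior. If $\Hy_-(\gamma,z)$ is tangent to $K$ at $z$, then
	\[h-\lng\gamma,h\rng\gamma\in L\quad\text{for all }h\in L.\]
\end{lemma}

\begin{proof}
	The case $\lng\gamma,h\rng=0$ is trivial. Replacing $(L,h)$ by $(-L,-h)$ if necessary, assume that $\lng\gamma,h\rng<0$. Let $0<\lambda<-\lng\gamma,h\rng$ and $d=h+\lambda\gamma$. Then $\lng\gamma,d\rng<0$, so $z+td\in K$ for some $t>0$, by Lemma \ref{lconv}. We have
	\[z+t\lambda\gamma\le_Lz+td,\]
	and the projections of these two points onto $K$ are $z$ and $z+td$. Hence $d\in L$. Now let $\lambda\to-\lng\gamma,h\rng$.
\end{proof}

From now on $p,q$ are positive integers and $L$ is the \emph{extended Lorentz cone}
\[L=\{(x,u)\in\R^p\times\R^q:x\ge\|u\|e\}.\]
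Call a unit vector $(a,u)\in\R^p\times\R^q$ \emph{admissible} if either
\begin{enumerate}
	\item[(a)] $a=0$, or
	\item[(b)] $u=0$ and $a=(e^i-e^j)/\sqrt2$ for some $i\ne j$.
\end{enumerate}
A halfspace or a hyperplane is admissible if its unit normal is. Grouping the halfspaces by type, we see that the nonempty intersections of admissible halfspaces are exactly the nonempty sets
\begin{equation}\label{eprod}
	D\times C,\qquad D=\{x\in\R^p:x_i\le x_j+c_{ij}\text{ for all }i\ne j\},
\end{equation}
where $C\subset\R^q$ is closed and convex and $c_{ij}\in\R\cup\{+\infty\}$. If $p=1$, then $D=\R$.

\begin{theorem}\label{tmain}
	Let $K\subset\R^p\times\R^q$ be a nonempty closed convex set.
	\begin{enumerate}
		\item If $K$ is an intersection of admissible halfspaces, in particular if $K=\R^p\times C$, then $K$ is an $L$-isotone projection set.
		\item Suppose that $p=1$, $q>1$ and $K$ has interior points. Then $P_K$ is $L$-isotone if and only if $K=\R\times C$ for a closed convex set $C\subset\R^q$.
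		\item Suppose that $p,q>1$ and $K$ has interior points. Write $K=\bigcap_\ell\Hy_-(\gamma^\ell,\beta^\ell)$ in any way as an intersection of tangent halfspaces. Then $P_K$ is $L$-isotone if and only if every $\gamma^\ell$ is admissible.
	\end{enumerate}
\end{theorem}

\begin{proof}
	\emph{Sufficiency.} We prove item 1, which contains the ``if'' parts of items 2 and 3. Let $K=D\times C$ be as in \eqref{eprod}. The inequalities defining $D$ are preserved by $\vee$, by $\wedge$ and by adding real multiples of $e$. Suppose that $(x,u)\le_L(y,v)$, that is, $y-x\ge te$ with $t=\|v-u\|$. Put
	\[\xi=P_Dx,\qquad\eta=P_Dy,\qquad d=(te+\xi-\eta)\vee0.\]
	The points $\eta+d=\eta\vee(\xi+te)$ and $\xi-d=\xi\wedge(\eta-te)$ lie in $D$. So \eqref{evi} gives $\lng y-\eta,d\rng\le0$ and $\lng\xi-x,d\rng\le0$, whence
	\[\|d\|^2=\lng te+\xi-\eta,d\rng\le\lng y-x+\xi-\eta,d\rng\le0.\]
	Thus $\eta-\xi\ge te\ge\|P_Cv-P_Cu\|e$, which means that $P_K(x,u)\le_LP_K(y,v)$.

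	\medskip\noindent
	\emph{Necessity.} Let $p\ge1$, $q>1$, and let $K$ be an $L$-isotone projection set with interior points. By item 1 of Lemma \ref{lconv} and by \eqref{eprod}, both ``only if'' parts follow once we show that the unit normal $\gamma=(a,u)$ of any tangent halfspace is admissible.

	Take a unit vector $v\in\R^q$ and put $\sigma=\lng a,e\rng$, $s=\lng u,v\rng$. Lemma \ref{lkey} with $h=(e,v)$ gives, for every $i$,
	\[1-(\sigma+s)a_i\ge\|v-(\sigma+s)u\|\ge\lng v-(\sigma+s)u,v\rng=1-(\sigma+s)s.\]
	Because $q>1$, every $s\in[-\|u\|,\|u\|]$ arises from some $v$. Hence
	\[(\sigma+s)(a_i-s)\le0\quad\text{whenever }|s|\le\|u\|.\]
	Taking $s=0$ and summing over $i$, we get $\sigma^2\le0$. So $\sigma=0$, and the inequality reads $sa_i\le s^2$.

	If $u\ne0$, then small values of $s$ of both signs force $a=0$. This is (a).

	If $u=0$, apply Lemma \ref{lkey} to $h=(e^j,0)$. For $i\ne j$, the $i$-th coordinate gives $a_ia_j\le0$. So $a$ has at most one positive and at most one negative entry. As $\sigma=0$ and $\|a\|=1$, this is (b).
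\end{proof}

\section{Mixed complementarity problems}

Let $C\subset\R^q$ be a closed convex cone and $C^*=\{v:\lng v,u\rng\ge0\text{ for all }u\in C\}$. Let $G:\R^p\times\R^q\to\R^p$ and $H:\R^p\times\R^q\to\R^q$ be continuous. The mixed complementarity problem asks for $(x,u)$ with
\begin{equation}\label{emicp}
	G(x,u)=0,\qquad u\in C,\qquad H(x,u)\in C^*,\qquad\lng u,H(x,u)\rng=0.
\end{equation}
Put $K=\R^p\times C$, $F=(G,H)$ and $T=P_K\circ(I-F)$, so that
\[T(x,u)=\bigl(x-G(x,u),\,P_C(u-H(x,u))\bigr).\]
The following is \cite[Theorem 3]{NZ}, written in terms of $\le_L$. The monotone iteration argument is the one used there, except that we read off convergence from the definition of $L$ instead of quoting the regularity of pointed cones.

\begin{theorem}\label{tmicp}
	Let $z^0=0$ and $z^{n+1}=Tz^n$. Assume that $I-F$ is $L$-isotone and that $z^1\in L$; the latter holds if $-F(0)\in L$. Then the sets
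	\[\Omega=\{z\in K\cap L:F(z)\in L\},\qquad\Gamma=\{z\in K\cap L:Tz\le_Lz\}\]
	satisfy $\Omega\subset\Gamma$. If $\Gamma\ne\varnothing$, in particular if $\Omega\ne\varnothing$, then $z^n$ converges to a solution $z^*$ of \eqref{emicp}. Moreover, $z^*\in\Gamma$, and $z^*\le_Lw$ for all $w\in\Gamma$, hence for all $w\in\Omega$.
\end{theorem}

\begin{proof}
	By Theorem \ref{tmain}, $P_K$ is $L$-isotone, and therefore so is $T$. If $-F(0)\in L$, then $0=P_K0\le_LP_K(-F(0))=z^1$. If $z\in\Omega$, then $Tz\le_LP_Kz=z$, so $z\in\Gamma$.

	Let $w\in\Gamma$ and write $z^n=(x^n,u^n)$. By induction, $0\le_Lz^n\le_Lz^{n+1}\le_Lw$. Thus each coordinate of $x^n$ is nondecreasing and bounded, so $x^n$ converges. So does $u^n$, because $\|u^k-u^n\|\le x^k_1-x^n_1$ for $k\ge n$. The limit $z^*=(x^*,u^*)$ lies in $K\cap L$ and satisfies $Tz^*=z^*\le_Lw$. In particular, $z^*\in\Gamma$.

	By \eqref{evi}, $\lng F(z^*),z-z^*\rng\ge0$ for all $z=(x,u)\in K$. Since $x$ is free, $G(z^*)=0$. The choices $u=0$ and $u=2u^*$ give $\lng H(z^*),u^*\rng=0$, and then arbitrary $u\in C$ gives $H(z^*)\in C^*$.
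\end{proof}

\section{Two examples}

\emph{The hypothesis on interior points cannot be dropped.} The projection onto $K=\{0\}$ is constant, hence $L$-isotone, for all $p$ and $q$. But every set \eqref{eprod} contains a line parallel to $(e,0)$. So $K$ is not of the form $\R^p\times C$, and it has no representation by admissible halfspaces.

\medskip\noindent
\emph{The hypothesis of tangency cannot be dropped.} For $p,q>1$, the set
\[K=\{(x,u):x_1-x_2\le0,\ u_1\le0\}\]
has interior points, and it is an $L$-isotone projection set by Theorem \ref{tmain}. Adding the inequality $x_1-x_2+u_1\le0$ to its representation leaves $K$ unchanged, but introduces a normal which is not admissible.

\section*{Conclusions}

For $q>1$, the $L$-isotone projection sets with interior points are the products \eqref{eprod} with interior points, and proving this takes only elementary convexity and the inequality \eqref{evi}. Lemma \ref{lkey} holds for every closed convex cone, so its proof also shortens the necessity half of the general criterion in \cite{NN2}. The Appendix extends the description to all sets of dimension at least $p+2$. We do not classify the sets of smaller dimension.

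\section*{Appendix: How much interior is needed?}

\begin{lemma}\label{lsub}
	Let $W\subset\R^p\times\R^q$ be a linear subspace with $\dim W\ge p+1$ and $P_WL\subset L$. Then $W$ is an intersection of admissible hyperplanes.
\end{lemma}

\begin{proof}
	By counting dimensions, $W$ contains a vector $(0,v)$ with $\|v\|=1$. Write the positive semidefinite matrix $I-P_W$ in blocks as
	\[I-P_W=\begin{pmatrix}A&B\\B^\top&N\end{pmatrix},\]
	so that $Bv=0$. For $w\in\R^q$, the vector $P_W(\|w\|e,w)$ lies in $L$, and its scalar product with $(0,v)$ is $\lng w,v\rng$. Its second component therefore has norm at least $\lng w,v\rng$, and so
	\[\|w\|Ae+Bw\le(\|w\|-\lng w,v\rng)e.\]
	The choice $w=v$ gives $Ae\le0$, and then $Ae=0$ because $\lng Ae,e\rng\ge0$. Next replace $w$ by $w+\lambda v$ and let $\lambda\to+\infty$. The left side remains $Bw$ and the right side tends to $0$. Hence $Bw\le0$ for all $w$, so $B=0$ and $W=\ker A\times\ker N$.

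	Finally, $P_W(e^j,0)\in L$ gives $A_{ij}\le0$ for $i\ne j$. Together with $Ae=0$, this yields
	\[\lng Ax,x\rng=\sum_{i<j}|A_{ij}|(x_i-x_j)^2.\]
	Thus $\ker A$ is defined by equations of the form $x_i=x_j$.
\end{proof}

The proof below passes to the affine hull and composes orthogonal projections, as in \cite[Lemma 4]{NN1} and \cite[Corollary 2]{NN3}.

\begin{proposition}\label{pdim}
	A closed convex set $K\subset\R^p\times\R^q$ with $\dim K\ge p+2$ is an $L$-isotone projection set if and only if it has the form \eqref{eprod}.
\end{proposition}

\begin{proof}
	Sufficiency is item 1 of Theorem \ref{tmain}. For necessity, translate $K$ so that $0$ is in its relative interior, and let $V$ be its linear span. For $h\in L$ and small $t>0$, we have $tP_Vh=P_K(th)\in L$. So $P_VL\subset L$, and by Lemma \ref{lsub} the subspace $V$ is an intersection of admissible hyperplanes, hence of admissible halfspaces.

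	In the space $V$, the set $K$ has interior points and is an $(L\cap V)$-isotone projection set. Let $S\subset V$ be one of its tangent halfspaces, and let $W$ be the linear subspace parallel to the boundary of $S$ in $V$. Lemma \ref{lkey}, applied in $V$, gives
	\[P_WL=P_WP_VL\subset P_W(L\cap V)\subset L.\]
	By Lemma \ref{lsub}, some admissible hyperplane contains $W$ but not $V$, and so meets $V$ exactly in $W$. Hence $S$ is the intersection of $V$ with an admissible halfspace. Item 1 of Lemma \ref{lconv}, applied in $V$, completes the proof.
\end{proof}

\begin{remark}
	For $p=1$ the bound on the dimension is sharp. Let $v\in\R^q$ be a unit vector, $V=\R\times\R v$ and $K=L\cap V$. Then $P_VL\subset K$, and $K$ is a right-angled quadrant of the plane $V$. On $V$, the mapping $P_K$ takes positive parts of the coordinates along the edges of $K$. Hence $P_K=P_KP_V$ is $L$-isotone, although the two-dimensional set $K$ contains no line.
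\end{remark}

\begin{thebibliography}{99}

\bibitem{FP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. New York: Springer, 2003.

\bibitem{NZ} S. Z. N\'emeth and G. Zhang, ``Extended Lorentz cones and mixed complementarity problems,'' \emph{J. Global Optim.}, vol.~62, pp.~443--457, 2015. Statements are cited from arXiv:1405.7835.

\bibitem{NZ2} S. Z. N\'emeth and G. Zhang, ``Extended Lorentz cones and variational inequalities on cylinders,'' \emph{J. Optim. Theory Appl.}, vol.~168, pp.~756--768, 2016.

\bibitem{NN1} A. B. N\'emeth and S. Z. N\'emeth, ``Self-dual cones, generalized lattice operations and isotone projections,'' arXiv:1210.2324, 2012.

\bibitem{NN2} A. B. N\'emeth and S. Z. N\'emeth, ``Lattice-like operations and isotone projection sets,'' arXiv:1212.4415, 2012.

\bibitem{Isac} G. Isac, ``On the order monotonicity of the metric projection operator,'' in \emph{Approximation Theory, Wavelets and Applications}, pp.~365--379. Dordrecht: Kluwer, 1995.

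\bibitem{NO} H. Nishimura and E. A. Ok, ``Solvability of variational inequalities on Hilbert lattices,'' \emph{Math. Oper. Res.}, vol.~37, pp.~608--625, 2012.

\bibitem{Z} E. H. Zarantonello, ``Projections on convex sets in Hilbert space and spectral theory,'' in \emph{Contributions to Nonlinear Functional Analysis}, pp.~237--424. New York: Academic Press, 1971.

\bibitem{R} R. T. Rockafellar, \emph{Convex Analysis}. Princeton: Princeton University Press, 1970.

\bibitem{NN3} A. B. N\'emeth and S. Z. N\'emeth, ``Lattice-like subsets of Euclidean Jordan algebras,'' arXiv:1401.3581, 2014.

\end{thebibliography}

\end{document}
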